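# Sharp Angular Velocity Margins for Spacecraft Boresight Alignment with Bounded Torque and Unknown Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks from which initial rates a rigid spacecraft can keep a per-axis limit $|\omega_j|<M$ when its torque is bounded and its inertia is unknown. The principal moments are assumed to satisfy the triangle inequality, as they do for every physical body. With no disturbance and no bound on the size of the inertia, we determine this set up to its boundary. For diagonal inertia it is the ball $\|\omega\|<M$. For general inertia it is the convex body $3\|\omega\|+\max_j\|e_j\times\omega\|<2\sqrt2M$. Linear damping attains both sets, and giving the inertia to the controller enlarges neither. For diagonal inertia of bounded size, along directions off the coordinate planes, the set exceeds the ball by a term of order $(\mu\ln(1/\mu))^{2/3}$ as the normalized torque $\mu$ tends to zero, and we find its exact constant. We also prove that a proportional rate loop with a nonnegative, time-varying scalar gain, started at rest, has sharp peak gain $\sqrt3$ over all physical inertias. Finally, a static inertia-free potential field controller is shown to respect pointing, rate and torque limits from rest in the absence of disturbances.

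## I. INTRODUCTION

A spacecraft that slews a sensor toward a target must avoid bright bodies and must turn slowly enough for its star tracker and gyros to work. The second requirement is commonly a bound on each body-axis rate. It has to be met with limited torque and with an imperfectly known inertia.

Lei et al. [1] combine an Artificial Potential Field (APF), Prescribed Performance Control (PPC) and Immersion-and-Invariance adaptation for this task. They take the inertia to be diagonal and otherwise unknown, and they assert that the whole cube of permitted rates is invariant. Their analysis places no bound on the torque, although their simulations saturate it. This leaves two questions: how much of the cube survives a torque bound, and what is the diagonality assumption worth?

Existing rate guarantees give sufficient conditions. Eigenaxis quaternion feedback enforces slew-rate limits in [4], [5]. Reference governors [6] and energy-based barriers [7] use sublevel sets of an energy function. For a damped body, an energy argument bounds the growth of $\|\omega\|$ by the square root of the condition number of the inertia, so it gives nothing when that number is unrestricted.

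Other work treats parts of the problem. Inertia-free laws with saturated torque appear in [8], and recent pointing-constrained designs in [2], [3], but a rate limit is not among their stated objectives. Input requirements for PPC are studied in [9], and a general description of admissible sets for a known plant is given in [10]. To our knowledge, the largest set of rates that is safe for every inertia has not been determined. For inertias satisfying the triangle inequality, this paper contributes the following.

1) **Exact safe sets.** For the rate limit alone, with no disturbance and inertia of unrestricted size, we find the safe set up to its boundary. The result covers diagonal and general inertia and every bound on the condition number (Theorem 1).

2) **The value of finite torque.** For diagonal inertia of bounded size, we find the leading correction to the safe set as the torque tends to zero, along each direction off the coordinate planes. An inertia-free brake attains it (Theorem 2).

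3) **Sharp peak bounds.** We bound the rates under proportional feedback with a nonnegative, time-varying scalar gain, using optimal constants that do not depend on the inertia (Theorem 3). This yields a bounded-torque APF controller without adaptation (Theorem 4).

The first integrals and special motions in Section III are classical [11], and we only normalize them conveniently. The pointing part of Theorem 4 follows the energy method of Koditschek and Rimon [12], [13]. Its smooth gate is modeled on the switching indicators of [1].

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm, $e_1,e_2,e_3$ are the body axes, and $\omega^\times$ is the cross-product matrix.

## II. PROBLEM FORMULATION

### A. Reduced-Attitude System

Let $A\in SO(3)$ map inertial coordinates to body coordinates. The body-fixed unit boresight is $B_b$, and its inertial direction is $B_i=A^{\mathsf T}B_b$. The motion obeys

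$$\dot A=-\omega^\times A,\qquad J\dot\omega=-\omega\times J\omega+u+d. \tag{1}$$

The disturbance $d$ is zero unless stated otherwise.

**Assumption 1 (Physical Inertia).** The constant matrix $J$ is symmetric, and its eigenvalues $0<a\le b\le c$ satisfy $c\le a+b$.

Every mass distribution with nonsingular inertia satisfies this assumption [11, §32]. For $\lambda\in(1,\infty]$, let $\mathcal J(\lambda)$ be the set of such matrices with $c/a\le\lambda$. Let $\mathcal J_d(\lambda)$ be the subset of diagonal ones. Neither class restricts the size of $J$.

### B. Constraints

For $m\ge1$ forbidden directions $f^N$ with half-angles $\Theta_f^N$, the permitted boresights and rates are

$$\mathcal S_p=\{B_i: B_i^{\mathsf T}f^N<\cos\Theta_f^N,\ N=1,\dots,m\},\qquad \mathcal S_\omega=\{\omega:\max_j|\omega_j|<M\}.$$

The target is $B^*\in\mathcal S_p$. A torque is *admissible* if it is measurable and $|u_j|\le\bar u$ for each $j$, where $\bar u>0$. Our controllers satisfy the stronger bound $\|u\|\le\bar u$. The results therefore hold for either form of the torque limit.

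### C. Problem Statement and Major Challenge

**Definition 1.** A rate $\omega_0$ is *viable for $J$* if some admissible torque keeps $\omega(t)\in\mathcal S_\omega$ for all $t\ge0$ when $\omega(0)=\omega_0$.

The torque in this definition may depend on $J$. A proof of nonviability thus applies to every controller, adaptive or not. We seek the rates that are viable for all $J$ in a class, together with one feedback that works for all of them.

The difficulty is the gyroscopic term. It transfers rate between axes at a speed independent of the size of $J$, while the control authority decreases with that size. A bounded torque cannot be relied on to cancel it.

## III. NORMALIZED FIRST INTEGRALS

### A. Core Logic

Torque-free motion conserves both kinetic energy and the magnitude of angular momentum. We combine them into three quadratic forms, each lying between the square of one principal rate and $\|\omega\|^2$.

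Choose a right-handed principal frame with moments $a,b,c$, in that order. Write $\omega=(p,q,r)$ and $u=(u_p,u_q,u_r)$ in this frame. Then

$$\dot p=-\alpha qr+\frac{u_p}{a},\qquad \dot q=\beta pr+\frac{u_q}{b},\qquad \dot r=-\gamma pq+\frac{u_r}{c}, \tag{2}$$

where $\alpha=(c-b)/a$, $\beta=(c-a)/b$ and $\gamma=(b-a)/c$. Put

$$g=\sqrt{\alpha\gamma},\qquad \xi=\alpha/\beta,\qquad \zeta=\gamma/\beta,$$

with $\xi=\zeta=1/2$ if $a=c$. Thus $g=\beta\sqrt{\xi\zeta}$. Define

$$X=p^2+\xi q^2,\qquad Y=q^2+\frac{p^2+r^2}{1+g^2},\qquad Z=r^2+\zeta q^2,$$

and

$$K(\lambda)=\begin{cases}(\lambda+1)^2/(4\lambda),&1\le\lambda\le3,\\ 2-2/\lambda,&3\le\lambda\le\infty.\end{cases}$$

**Lemma 1.** Under Assumption 1, we have $\xi,\zeta\in[0,1]$ and $\xi+\zeta=1+g^2\le K(c/a)\le2$. Consequently,

$$p^2\le X,\quad q^2\le Y,\quad r^2\le Z,\qquad X,Y,Z\le\|\omega\|^2\le X+Z=(1+g^2)Y. \tag{3}$$

Along (2),

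$$\dot X=\frac{2pu_p}{a}+\frac{2\xi qu_q}{b},\qquad \dot Z=\frac{2ru_r}{c}+\frac{2\zeta qu_q}{b}. \tag{4}$$

*Proof.* The case $a=c$ is immediate, so let $a<c$. Assumption 1 gives $\alpha,\gamma\in[0,1]$. Direct expansion gives

$$1+\alpha\gamma=\frac{b(a+c-b)}{ac},\qquad \alpha+\gamma=\frac{(c-a)(a+c-b)}{ac}.$$

Hence $\beta=(\alpha+\gamma)/(1+g^2)$ and $\xi+\zeta=1+g^2$. Moreover,

$$1-\xi=\frac{\gamma(1-\alpha^2)}{\alpha+\gamma}\ge0,\qquad 1-\zeta=\frac{\alpha(1-\gamma^2)}{\alpha+\gamma}\ge0 .$$

Scale so that $a=1$. Then $g^2=(c-b)(b-1)/c$ with $b\ge c-1$. The maximum is at $b=(c+1)/2$ if $c\le3$ and at $b=c-1$ otherwise, and it equals $K(c)-1$. Now (3) follows from the definitions, and (4) follows from (2). ∎

### B. Torque-Free Motions

Every pair $(\alpha,\gamma)\in(0,1)^2$ is realized by the physical moments

$$(a,b,c)\propto(1-\gamma,\ 1+\alpha\gamma,\ 1+\alpha). \tag{5}$$

Their ratio $c/a$ tends to $1$ as $\alpha,\gamma\to0$.

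**Lemma 2.** Let $a<b<c$ and $u=0$. Then $D=p^2/\xi-r^2/\zeta$ is constant.

(i) If $D\neq0$, then $q$ vanishes at some time. At that time $p^2=X$ and $r^2=Z$.

(ii) If $D=0$ and $p(0),r(0)>0$, then

$$(p,q,r)=\sqrt Y\,\big(\sqrt\xi\sin\psi,\ -\cos\psi,\ \sqrt\zeta\sin\psi\big), \tag{6}$$

where $\psi(t)\in(0,\pi)$ increases to $\pi$.

*Proof.* We have $D=X/\xi-Z/\zeta$, which is constant by (4). If $D>0$, then $|p|\ge\sqrt{\xi D}$. The vector $(\sqrt\zeta q,r)$ then rotates in a fixed sense at speed $\beta\sqrt\zeta|p|$, so $q$ vanishes at some time. If $D<0$, use $(\sqrt\xi q,p)$ instead. For (ii), substitution shows that (6) solves (2) when $\dot\psi=g\sqrt Y\sin\psi$. ∎

For diagonal $J$, we take the principal axes among $\pm e_j$. The signs of the first and third axes can be chosen freely, and the rate and torque limits keep their form.

## IV. INERTIA-FREE CONTROLLER DESIGN

### A. Damping Laws

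For the rate limit alone, we use the linear damper

$$u=-\frac{\bar u}{\sqrt3M}\,\omega \tag{7}$$

or the full-torque brake

$$u=-\frac{\bar u\,\omega}{\max(\|\omega\|,M/2)}. \tag{8}$$

Both satisfy $\|u\|\le\bar u$ on $\mathcal S_\omega$.

### B. Gated APF Controller

Let $\mathcal F\subset\mathcal S_p$ be a compact connected region with smooth boundary and with $B^*$ in its interior. Its interior can be made to contain any given compact subset of the target's component of $\mathcal S_p$. The cones may overlap.

By [12], every smooth compact connected manifold with boundary has a smooth *navigation function* for any interior target. This is a Morse function $U:\mathcal F\to[0,1]$ with $U^{-1}(1)=\partial\mathcal F$ whose only local minimum is $U(B^*)=0$. Extend $U$ smoothly to the sphere, and put

$$\nabla_U=B_b\times A\,\mathrm{grad}\,U(B_i),\qquad G=\max\|\mathrm{grad}\,U\|.$$

Then $\dot U=\nabla_U^{\mathsf T}\omega$ and $\|\nabla_U\|\le G$.

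Choose $0<V<R_0<R$. Let $\Omega(\omega)\in[0,1]$ be smooth, equal to $0$ for $\|\omega\|\le R_0$ and to $1$ for $\|\omega\|\ge R$. The controller is

$$u=-k\Big[\omega+\big(1-\Omega(\omega)\big)\frac VG\nabla_U\Big],\qquad k=\frac{\bar u}{2R}. \tag{9}$$

It is smooth, has no internal state, and does not involve $J$.

## V. SAFETY AND STABILITY ANALYSIS

### A. Exact Safe Sets

Define $\mathcal D=\{\omega:\|\omega\|<M\}$ and

$$\mathcal G_K=\Big\{\omega:\ (K+1)\|\omega\|+(K-1)\max_j\|e_j\times\omega\|<2\sqrt K\,M\Big\}.$$

**Theorem 1.** Let $\bar u>0$, $\lambda\in(1,\infty]$ and $d=0$. Let $(\mathcal C,\mathcal R)$ be either $(\mathcal J_d(\lambda),\mathcal D)$ or $(\mathcal J(\lambda),\mathcal G_{K(\lambda)})$.

(i) If $\omega_0\in\mathcal R$ and $J\in\mathcal C$, then every torque $u=-k(t)\omega$ with $k(t)\ge0$ keeps $\omega(t)\in\mathcal S_\omega$. In particular, (7) and (8) do so.

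(ii) If $\omega_0$ is outside the closure of $\mathcal R$, then there is a $J\in\mathcal C$ for which $\omega_0$ is not viable.

*Proof.* (i) By (3) and (4), $X$, $Y$ and $Z$ are nonincreasing. Each principal rate is therefore at most $\|\omega_0\|$ in magnitude. This settles the diagonal case.

For general $J$, let $v$ be a unit vector along the intermediate axis. Put $L=1+g^2$ and $P=I+(L-1)vv^{\mathsf T}$, so that $LY=\omega^{\mathsf T}P\omega$. Write $\omega_0=sn$ with $s\ge0$ and $\|n\|=1$. For any unit vector $e$, the Cauchy–Schwarz inequality gives

$$(e^{\mathsf T}\omega(t))^2\le(\omega_0^{\mathsf T}P\omega_0)(e^{\mathsf T}P^{-1}e)=\frac{s^2}{L}\big[1+(L-1)(v^{\mathsf T}n)^2\big]\big[L-(L-1)(v^{\mathsf T}e)^2\big].$$

The largest eigenvalue of $nn^{\mathsf T}-ee^{\mathsf T}$ is $\|e\times n\|$. As in the proof of the Kantorovich inequality, we bound the product of the brackets by the square of their mean. This gives

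$$|e^{\mathsf T}\omega(t)|\le H_L(e):=\frac{(L+1)\|\omega_0\|+(L-1)\|e\times\omega_0\|}{2\sqrt L}. \tag{10}$$

The right side is nondecreasing in $L\ge1$, and $L\le K(\lambda)$. Taking $e=e_j$ proves (i).

(ii) It suffices to find $J_0\in\mathcal C$ whose torque-free motion from $\omega_0$ has $|\omega_j(T)|>M$ for some $j$ and $T$. Indeed, for $J=\ell J_0$,

$$\dot\omega=-J_0^{-1}(\omega\times J_0\omega)+\ell^{-1}J_0^{-1}u .$$

By Gronwall's inequality, a solution that stays in $\mathcal S_\omega$ on $[0,T]$ is within $O(1/\ell)$ of the free motion, uniformly over admissible $u$. This is impossible for large $\ell$.

*Diagonal class.* Let $\|\omega_0\|>M$. Suppose first that no component of $\omega_0$ vanishes. Orient the axes so that $p_0,r_0>0$. Use (5) with $\alpha=gp_0/r_0$ and $\gamma=gr_0/p_0$ for small $g$. Then $D=0$, and Lemma 2(ii) gives

$$q(t)^2\to Y\ge\frac{\|\omega_0\|^2}{1+g^2}>M^2 .$$

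If a component vanishes, label the axes so that $r_0=0$ and $p_0\ne0$. By Lemma 2(i), $p^2$ reaches $p_0^2+\xi q_0^2$. Taking $\alpha$ and $\gamma/\alpha$ small makes $\xi$ close to $1$, so this value exceeds $M^2$. In both cases $c/a\le\lambda$ once the parameters are small enough.

*General class.* Choose $e=\pm e_j$ with $H_{K(\lambda)}(e)>M$ and with angle $\varphi\le\pi/2$ to $\omega_0$. By the proof of Lemma 1, the class contains moments $a<b<c$ for which $L=1+g^2$ satisfies $H_L(e)>M$.

If $\varphi<\pi/2$, put $\theta=\pi/4-\varphi/2$ and choose orthonormal $v,v'$ such that

$$\omega_0=s(\cos\theta\,v+\sin\theta\,v'),\qquad e=\sin\theta\,v+\cos\theta\,v'.$$

Rotate the principal frame so that the vectors with principal coordinates $(0,-1,0)$ and $(\sqrt\xi,0,\sqrt\zeta)/\sqrt L$ become $v$ and $v'$. By (6), the free motion is

$$\omega=\sqrt Y(\cos\psi\,v+\sqrt L\sin\psi\,v'),\qquad Y=s^2\big(\cos^2\theta+L^{-1}\sin^2\theta\big).$$

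It starts at $\tan\psi=L^{-1/2}\tan\theta$ and later reaches $\tan\psi=L^{1/2}\cot\theta$. At that point

$$e^{\mathsf T}\omega=\frac{s(\sin^2\theta+L\cos^2\theta)}{\sqrt L}. \tag{11}$$

Since $\cos2\theta=\sin\varphi$, this equals $H_L(e)>M$.

If $\varphi=\pi/2$, use the same construction with a small $\theta>0$ and $e=-\sin\theta\,v+\cos\theta\,v'$. The value (11) is then reached at some $\psi>\pi/2$. It tends to $s\sqrt L=H_L(e)$ as $\theta\to0$. ∎

**Remark 1.** The largest ball in $\mathcal G_K$ centered at the origin has radius $M/\sqrt K$. With an unrestricted condition number, diagonality is therefore worth exactly a factor $\sqrt2$ in the guaranteed radius. Even with diagonality, only the fraction $\pi/6$ of the cube's volume can be guaranteed.

### B. Inertia of Bounded Size

Theorem 1(ii) uses large bodies. Suppose now that $c\le\bar J$, and let $\mu=\bar u/(\bar JM^2)$.

**Theorem 2.** Let $d=0$ and $\lambda\in(1,\infty]$. Fix a unit vector $n$ with $n_1n_2n_3\ne0$, and put

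$$\nu=1-\max_jn_j^2,\qquad \kappa_*=(3\nu)^{1/3},\qquad h=\big(\mu\ln(1/\mu)\big)^{1/3}.$$

Fix $\kappa>0$. For all sufficiently small $\mu$, the following hold for $\omega_0=sn$.

(i) If $\kappa<\kappa_*$ and $s^2\le M^2(1+\kappa h^2)$, then (8) keeps $\omega(t)\in\mathcal S_\omega$ for every $J\in\mathcal J_d(\lambda)$ with $c\le\bar J$.

(ii) If $\kappa>\kappa_*$ and $s^2\ge M^2(1+\kappa h^2)$, then there is such a $J$ for which $\omega_0$ is not viable.

*Proof.* Rescale rate, time and inertia so that $M=\bar J=1$ and $\bar u=\mu$. Write $\Lambda=\ln(1/\mu)$. Then $h^3=\mu\Lambda$ and $\ln(1/h)=(1/3+o(1))\Lambda$. All estimates below are uniform in $J$.

(i) By Theorem 1, we may assume $1\le s^2\le1+\kappa h^2$. Put $m_0=\frac12\min_jn_j^2$. For small $\mu$, each of $X(0)$, $Z(0)$ and $q(0)^2$ is at most $1-m_0$. Since $X$ and $Z$ are nonincreasing, only $q$ can reach the limit.

Suppose that $|q|$ first equals $1$ at time $t_1$. Then $a<c$, because otherwise every $|\omega_j|$ is nonincreasing. On $[0,t_1]$ we have

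$$\xi\le X\le1-m_0,\qquad \zeta\le Z\le1-m_0 .$$

As $\xi+\zeta\ge1$, it follows that $\xi,\zeta\ge m_0$ and $g>0$. Since $p_0^2+r_0^2\ge\nu$, we also have

$$1\le Y(t)\le Y(0)\le1+\kappa h^2-\frac{\nu g^2}{1+g^2}. \tag{12}$$

Hence $g=O(h)$.

The nonnegative numbers $X-\xi$ and $Z-\zeta$ sum to $(1+g^2)(Y-1)\le2\kappa h^2$. Thus $X/\xi$ and $Z/\zeta$ are at most $1+Ch^2$, where $C=4\kappa/m_0$. Therefore

$$\frac{d|q|}{dt}\le\beta|pr|=g\sqrt{(X/\xi-q^2)(Z/\zeta-q^2)}\le g(1+Ch^2-q^2).$$

Fix $\eta\in(0,1/2)$ with $(1-\eta)^2>\max(1-m_0,\kappa/\kappa_*)$. Let $t_0$ be the last time before $t_1$ at which $|q|=1-\eta$. Then

$$t_1-t_0\ge\frac1g\int_{1-\eta}^1\frac{dx}{1+Ch^2-x^2}=\frac{(1/3+o(1))\Lambda}{g}.$$

On $[t_0,t_1]$, (3) and (12) give $1/2\le\|\omega\|\le1+o(1)$. Since $b\le1$, (4) gives

$$\dot Y\le-\frac{2\mu q^2}{b\|\omega\|}\le-2\mu(1-\eta)^2(1-o(1)).$$

Combining these estimates with (12),

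$$0\le Y(t_1)-1\le\kappa h^2-(1-\eta)^2(1-o(1))\Big(\nu g^2+\frac{2h^3}{3g}\Big).$$

The minimum of the last bracket over $g>0$ is $\kappa_*h^2$. The right side is thus negative for small $\mu$, a contradiction.

(ii) If $\omega(t)$ is a safe trajectory and $0<\rho\le1$, then $\rho\omega(\rho t)$ is a safe trajectory with torque $\rho^2u(\rho t)$. It therefore suffices to treat $s^2=1+\kappa h^2$.

Put the intermediate moment on an axis where $|n_j|$ is largest, and orient the frame so that $p_0,r_0>0$. Use (5) with $c=1$ and

$$g=h/\kappa_*,\qquad \alpha=gp_0/r_0,\qquad \gamma=gr_0/p_0 .$$

Then $a,b\to1$, and $\xi,\zeta$ stay bounded away from zero. Since $D(0)=0$ and $\nu g^2=\kappa_*h^2/3$,

$$X(0)/\xi=Z(0)/\zeta=Y(0)=1+\big(\kappa-\kappa_*/3+o(1)\big)h^2. \tag{13}$$

Suppose that an admissible torque keeps $\omega$ in $\mathcal S_\omega$. Put $\eta=(\kappa-\kappa_*)/4$. Let $\tau\le\infty$ be the first time at which $\min(X/\xi,Z/\zeta)=1+2\eta h^2$.

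Before $\tau$, both $p^2/\xi$ and $r^2/\zeta$ are at least $1+2\eta h^2-q^2>0$, so $p$ and $r$ stay positive. Because $\mu=o(gh^2)$,

$$\dot q\ge g(1+2\eta h^2-q^2)-\mu/b\ge g(1+\eta h^2-q^2). \tag{14}$$

Now $q<1$, and $|q(0)|$ is bounded away from $1$. Integrating (14) gives

$$\tau\le\frac{\ln(1/h)+O(1)}{g},\qquad\text{so}\qquad \mu\tau\le(\kappa_*/3+o(1))h^2 .$$

By (4), both $X/\xi$ and $Z/\zeta$ are then $1+O(h^2)$ on $[0,\tau]$. Hence $p^2$ and $r^2$ are at most a constant times $1+\eta h^2-q^2$. Using (14) again,

$$\int_0^\tau(p+r)\,dt\le\frac{O(1)}{g}\int_{-1}^1\frac{dx}{\sqrt{1-x^2}}=O(1/g).$$

Consequently, by (4), each of $X/\xi$ and $Z/\zeta$ falls on $[0,\tau]$ by at most

$$2\mu\tau/b+O(\mu/g)\le(2\kappa_*/3+o(1))h^2 .$$

By (13), both are at least $1+(4\eta-o(1))h^2$ at time $\tau$. This contradicts the definition of $\tau$. ∎

**Remark 2.** The critical bodies are nearly spherical. They transfer almost all of $\|\omega\|$ to one axis, but slowly enough for weak braking to matter. The exponent $2/3$ comes from balancing these two effects.

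### C. Peak Rates under Commands and Disturbances

**Theorem 3.** Let Assumption 1 hold, let $R>0$ and $0\le W\le R$, and let $\|\omega(0)\|\le R$. Suppose that, whenever $\|\omega\|>R$, the total torque has the form

$$u+d=k(t)\big(w(t)-\omega\big),\qquad k(t)\ge0,\quad \|w(t)\|\le W .$$

At other times it may be any locally integrable function. Then, for all $t\ge0$,

$$\max(p^2,q^2,r^2)\le R^2+W^2,\qquad \|\omega\|^2\le2R^2+W^2. \tag{15}$$

For each $R$ and $W$, both bounds are the least that hold over all such inertias and signals.

*Proof.* Rescale so that $R=1$. It suffices to consider an interval $[t_0,t_1]$ with $\|\omega(t_0)\|=1$ and $\|\omega\|>1$ on $(t_0,t_1]$. We use the following fact: if $F$ is absolutely continuous and $\dot F>0$ occurs only when $F\le F_*$, then $F\le\max(F(t_0),F_*)$.

The function $E=ap^2+bq^2+cr^2$ satisfies $\dot E=2k\,\omega^{\mathsf T}(w-\omega)\le0$. Thus $E\le c$, which rules out $a=c$ on such an interval. Put $\sigma=(c-b)/(c-a)\in[0,1]$. Then $\xi=\sigma b/a$ and $\zeta=(1-\sigma)b/c$, so

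$$Z\le E/c\le1,\qquad q^2\le c/b .$$

Equation (4), applied to the total torque, becomes

$$\dot X=\frac{2k}{a}\big[p(w_p-p)+\sigma q(w_q-q)\big],\qquad \dot Z=\frac{2k}{c}\big[r(w_r-r)+(1-\sigma)q(w_q-q)\big].$$

By the Cauchy–Schwarz inequality,

$$\dot X>0\ \Rightarrow\ p^2+\sigma q^2<W^2,\qquad \dot Z>0\ \Rightarrow\ Z\le r^2+(1-\sigma)q^2<W^2. \tag{16}$$

Whenever $\dot X>0$, we therefore have

$$X<W^2+(\xi-\sigma)\frac cb=W^2+\alpha\,\frac{(b-a)c}{(c-a)b}\le W^2+1 .$$

Hence $X\le1+W^2$ throughout. By (3), this proves the bounds on $p$, $r$ and $\|\omega\|$.

It remains to bound $q$. If $c/b\le1+W^2$, we are done. Otherwise $c-a\le b$ gives $\xi\ge\sigma\ge(c-b)/b>W^2$. By (16), $\dot X>0$ then implies

$$X/\xi\le(p^2+\sigma q^2)/\sigma<1 .$$

So $q^2\le X/\xi\le\max(1,X(t_0)/\xi)$. This suffices unless $X(t_0)>\xi(1+W^2)$.

In that last case, $X(t_0)\le1$ gives $\zeta\ge1-\xi>W^2/(1+W^2)$. Also $X(t_0)+Z(t_0)\le\xi+\zeta$ by (3), so $Z(t_0)\le\zeta$. Now (16) yields

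$$q^2\le Z/\zeta\le\max(1,W^2/\zeta)\le1+W^2 .$$

For sharpness with $W>0$, take $(a,b,c)=(\epsilon,1,1+\epsilon)$ and $\omega(0)=(0,R,0)$. Then $\xi=1$, and $\zeta\to1$ as $\epsilon\to0$. Apply $k=1$ and $w=(W,0,0)$ for time $\sqrt\epsilon$. The rates are bounded by (15), so $\dot q$ and $\dot r$ are $O(1)$, while $\dot p=(W-p)/\epsilon+O(1)$. The state reaches $(W,R,0)+o(1)$.

Now set $k=0$. We have $D=W^2+o(1)>0$, so by Lemma 2(i) the motion reaches

$$p^2=R^2+W^2+o(1),\qquad \|\omega\|^2=2R^2+W^2+o(1).$$

For $W=0$, use the motion (6) of the same body, started near $\psi=0$. ∎

**Corollary 1.** Under Assumption 1 and with $d=0$, the loop $u=k(t)(w(t)-\omega)$ with $k\ge0$, started at rest, satisfies

$$\sup_t\|\omega(t)\|\le\sqrt3\,\sup_t\|w(t)\| .$$

For each principal rate the constant is $\sqrt2$. Both constants are sharp when time-varying gains are allowed.

*Proof.* Take $R=W$ in Theorem 3. For sharpness, first apply $k=1$ and $w=(0,W,0)$ until $\omega$ is within $\epsilon$ of $w$, and then proceed as above. ∎

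### D. Closed-Loop Boresight Alignment

**Theorem 4.** Let Assumption 1 hold, and let $\|d\|\le\delta\bar u/2$ with $0\le\delta\le1$. In (9), choose $R$ so that $(2+\delta^2)R^2<M^2$. If $J$ is diagonal, $(1+\delta^2)R^2<M^2$ suffices.

(i) If $\|\omega(0)\|\le R$, then $\omega(t)\in\mathcal S_\omega$ and $\|u(t)\|\le\bar u$ for all $t\ge0$.

(ii) Let $d=0$, and define the open set

$$\mathcal O_J=\Big\{(A,\omega):\ B_i\in\operatorname{int}\mathcal F,\ \ \|\omega\|<R,\ \ \tfrac12\omega^{\mathsf T}J\omega<\tfrac{kV}{G}(1-U)\Big\}.$$

It contains every rest state with $B_i\in\operatorname{int}\mathcal F$. Every solution from $\mathcal O_J$ keeps $B_i\in\mathcal S_p$ and has $\omega\to0$. For almost every initial state in $\mathcal O_J$, also $B_i\to B^*$.

*Proof.* (i) For $\|\omega\|>R$, the total torque is $k(d/k-\omega)$, and $\|d/k\|\le\delta R$. Theorem 3 gives the rate limit. We have $\|u\|\le k(R+V)<\bar u$ when $\|\omega\|\le R$, and $\|u\|\le\sqrt3kR<\bar u$ otherwise.

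(ii) Let $\mathcal E=\frac12\omega^{\mathsf T}J\omega+\frac{kV}{G}U$. Since $\Omega=0$ for $\|\omega\|\le R_0$,

$$\dot{\mathcal E}=-k\|\omega\|^2+\Omega\,\frac{kV}{G}\,\omega^{\mathsf T}\nabla_U\le-k\Big(1-\frac V{R_0}\Big)\|\omega\|^2 .$$

Thus $U\le G\mathcal E(0)/(kV)<1$, and $B_i$ never reaches $\partial\mathcal F$. By LaSalle's principle, $\omega\to0$ and $B_i$ converges to one of the finitely many critical points of $U$ in $\mathcal F$.

Each critical point corresponds to a circle of equilibria, parametrized by roll. The linearization at such an equilibrium is

$$J\ddot x+k\dot x+Sx=0,$$

where $S$ is symmetric with kernel spanned by $B_b$. Unless the critical point is $B^*$, the matrix $S$ has a negative eigenvalue.

There is no eigenvalue $iy$ with real $y\ne0$, because $x^*(-y^2J+iykI+S)x$ has imaginary part $yk\|x\|^2$. The eigenvalue zero is algebraically simple, because $Sx=-kB_b$ has no solution. Each circle is therefore normally hyperbolic. If $S$ has a negative eigenvalue, the least eigenvalue of $z^2J+zkI+S$ changes sign at some $z>0$, so the linearization is unstable.

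The points converging to a compact normally hyperbolic invariant manifold form an immersed $C^1$ manifold whose codimension is the unstable dimension [14, Theorem 4.1]. The states converging to the undesired circles thus have measure zero. ∎

**Remark 3.** The exceptional set is null in the six-dimensional state space, and it may contain rest states. Under disturbances we claim only the rate and torque limits.

## VI. FURTHER DISCUSSION ON THE ASSUMPTIONS

**1. The triangle inequality is necessary.** Suppose that every positive diagonal matrix is allowed, as in the literal assumption of [1]. Take any $\omega_0$ off the coordinate axes, and label the axes so that $q_0\ne0$. For $(a,b,c)=(\epsilon,1,2)$ we have $\xi\to\infty$ and $\zeta\to1/4$, so $D\ne0$ for small $\epsilon$. Lemma 2 does not use the triangle inequality, and it shows that $p^2$ reaches at least $\xi q_0^2\to\infty$. By the scaling argument of Theorem 1, only spins about the coordinate axes could then be guaranteed.

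**2. A per-axis cutoff cannot replace the cutoff on the norm.** Theorem 3 permits $k=0$. Switching off all torque when $\|\omega\|>R$ therefore bounds the rates. Switching off each $u_j$ when $|\omega_j|\ge R$ does not, for any $R>0$ and any body with $a<b<c$.

To see this, take $u_p=u_r=0$ and $u_q=\phi(q)q$, where $\phi$ is smooth, small, positive on $(-R,R)$ and zero elsewhere. Start at any rate, however small, with $pr\ne0$ and $D\ne0$. By (4), $D$ is constant and $X,Z$ are nondecreasing. If $X$ were bounded, LaSalle's principle would give a free orbit with $X,Z>0$ and $D\ne0$ that avoids $0<|q|<R$. By Lemma 2(i), that orbit reaches $q=0$ with $\dot q=\beta pr\ne0$, a contradiction. Hence $\|\omega\|\to\infty$.

**3. No deadline can be prescribed.** From rest, $\|J\omega\|\le\sqrt3\bar ut$, so the boresight turns by at most $\sqrt3\bar ut^2/(2a)$. When the size of $J$ is unrestricted, no fixed performance envelope that falls below the initial error can be guaranteed. This is why the accuracy statement of Theorem 4 is asymptotic.

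## VII. NUMERICAL EXAMPLES AND ANALYSIS

We use the limits of [1], namely $M=3^\circ/\mathrm s$ and $\bar u=0.05\ \mathrm{N\,m}$. All values are computed from the formulas above.

### A. Guaranteed Radii

The table gives the radius, in $^\circ/\mathrm s$, of the ball of initial rates guaranteed under damping.

| $\lambda$ | Energy argument, $M/\sqrt\lambda$ | Theorem 1, general $J$ | Theorem 1, diagonal $J$ |
|---|---|---|---|
| 1.45 (as in [1]) | 2.49 | 2.95 | 3 |
| 3 | 1.73 | 2.60 | 3 |
| 10 | 0.95 | 2.24 | 3 |
| $\infty$ | 0 | 2.12 | 3 |

### B. A Permitted Rate That Is Not Viable

The spacecraft simulated in [1] has $\mu\approx6.3$, far from the weak-torque regime. Consider instead $J=\mathrm{diag}(600,800,1000)\ \mathrm{kg\,m^2}$, with initial rate $2.4^\circ/\mathrm s$ on each axis.

Measure rates in units of $M$, time in units of $1/M$, and inertia in units of $200\ \mathrm{kg\,m^2}$. The torque bound is then below $0.092$. We have $\xi=2/3$, $\zeta=2/5$ and $g>0.258$. Initially $q=0.8$, $X/\xi=1.6$ and $Z/\zeta=2.24$.

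While the rate limit holds, (4) shows that $X/\xi$ and $Z/\zeta$ each change at a rate below $1.5\times0.092$. Up to time $1.5$, they therefore exceed $1.39$ and $2.03$. So $p$ and $r$ stay positive, and

$$\dot q\ge0.258\sqrt{0.39\times1.03}-0.023>0.14 .$$

This carries $q$ past $1$. Every admissible controller thus violates the limit within 29 seconds. By Theorem 1, the damper (7) is safe for the same spacecraft from $1.73^\circ/\mathrm s$ on each axis.

## VIII. CONCLUSION

With bounded torque, no disturbance and a physical inertia of unrestricted size, the whole-cube rate guarantee of [1] shrinks to the inscribed ball for diagonal inertia and to an explicit convex body for general inertia. Damping attains both sets, so adaptation cannot improve the worst case. For diagonal inertia of bounded size and directions off the coordinate planes, an inertia-free brake also attains the leading weak-torque correction. The corresponding correction for general inertia remains open, as does the sharp peak gain when the feedback gain must be constant.
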